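# Minimax Rates for Wasserstein Distributionally Robust Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the excess local worst-case risk in regression with an $\alpha$-Hölder target on $[0,1]^d$, where the ambiguity set is a Wasserstein ball of order $k$ and radius $\delta$. The bounds of Liu, Jiao, Wang and Huang for this risk are at least linear in $\delta$ and involve a network norm that grows with the sample size $n$. For $1<k<\infty$, smooth convex losses and regular designs, we give an estimator with excess risk of order $n^{-2\alpha/(2\alpha+d)}+\delta^{\alpha-d/2}n^{-1/2}$ when $\alpha>d/2$. When $\alpha<d/2$, the second term becomes $\min\{\delta n^{-(\alpha-1)/d},n^{-\alpha/d}\}$. For the Huber loss and $\alpha\ge2$, we prove matching lower bounds at every radius below a constant. No enlargement of the estimation class gains more than a logarithmic factor. We also remove the network norm from the bounds for the original neural network estimator, for every $k\ge1$.

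**Keywords:** distributionally robust optimization, minimax rate, nonparametric regression, Wasserstein distance.

## 1. Introduction

Let $Z=(X,Y)$ have law $P$ and satisfy
$$Y=f_0(X)+\varepsilon,\qquad X\in\mathcal X=[0,1]^d, \tag{1}$$
with $f_0$ in the Hölder ball $\mathcal H^\alpha$. Wasserstein distributionally robust optimization (WDRO) scores a predictor $f$ by its local worst-case risk
$$\mathcal R_{P,k}(f;\delta)=\sup_{Q:\,W_k(Q,P)\le\delta}\mathbb E_Q\,\ell(Y-f(X)).$$
Liu, Jiao, Wang and Huang [1] assess an estimator with values in a class $\mathcal F_n$ through
$$\mathcal E_{P,k}(f;\delta)=\mathcal R_{P,k}(f;\delta)-\inf_{f'\in\mathcal H^\alpha\cup\mathcal F_n}\mathcal R_{P,k}(f';\delta).$$

Their main results, Theorems 4.1 and 4.3 of [1], concern the empirical WDRO minimizer over neural networks with activation $\max\{x,0\}^m$ and norm at most $K$. In the bias-free case they give
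$$\mathbb E\,\mathcal E_{P,k}\lesssim n^{-\frac{2\beta}{d+2\beta}}\log^2n+\begin{cases}\delta K,&k=1,\\ \delta+\delta Kn^{-\frac{\beta}{k^\star(d+2\beta)}}+\delta^{\min\{k,2\}}K^2,&k>1.\end{cases} \tag{2}$$
Here $\beta=\min\{\alpha,(d+2m+1)/2\}$ and $k^\star=k/(k-1)$. The norm $K$ grows polynomially in $n$ when $\alpha<(d+2m+1)/2$.

The bound (2) is never smaller than $\delta$, so it does not give consistency at a fixed radius. Its optimality is judged against Stone's lower bound [2], which concerns $\delta=0$. This leaves open how the best achievable excess risk depends on $\delta$. Our answer for $k>1$ is the rate
$$\Psi(n,\delta)=n^{-\frac{2\alpha}{2\alpha+d}}+\begin{cases}\min\{\delta\,n^{-(\alpha-1)/d},\ n^{-\alpha/d}\},&\alpha<d/2,\\ \delta^{\alpha-d/2}\,n^{-1/2},&\alpha\ge d/2.\end{cases} \tag{3}$$

We take $\alpha>1$ throughout. The paper makes three contributions.

1. **Upper bound.** For $1<k<\infty$, an estimator based on a convex program attains $\Psi(n,\delta)$ for all $\delta\le1$. There is no saturation in $\alpha$, and no logarithm unless $\alpha=d/2$ (Theorem 4.1).

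2. **Lower bound.** For the Huber loss and $\delta$ below a constant, $\Psi(n,\delta)$ cannot be improved. This holds for every class $\mathcal F_n$, up to a factor $\log^2n$ when $\alpha<d/2$ (Theorem 4.2). The one range not covered is $\alpha<\min\{2,d/2\}$ with $\delta>n^{-(2-\alpha)/d}$.

3. **The estimator of [1].** Under the bias-free assumptions of [1], all the $\delta$-dependent terms in (2) can be replaced by $\delta$, for every $k\ge1$. For $k=1$ and convex losses we get a smaller bound, which vanishes at a fixed radius (Theorem 4.3).

The first two results use conditions that [1] does not impose: a convex loss, a design density bounded above and below, and mild regularity of the noise. We do not determine the minimax rate for $k=1$.

### 1.1 Related works

Lee and Raginsky [3] bound the excess local worst-case risk within a class by $n^{-1/2}$ times an entropy integral. For $\mathcal H^\alpha$ this integral is finite only if $\alpha>d/2$. Related upper bounds appear in [4, 5], and out-of-sample certificates in [6, 7]. To our knowledge, no earlier work determines the joint dependence on $n$ and $\delta$ in model (1).

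Several papers treat other criteria. Peng and Yang [8] find the minimax rate for the distance between $f_0(X)$ and a prediction made at an attacked input. That criterion does not subtract the best robust risk, so it does not vanish at a fixed radius. Chao and Dobriban [9] study contaminated training data. Li, Mao, Xu and Zhan [10] bound the risk under a given shifted distribution, and Nietert and Kuhn [11] study worst-case regret in linear regression.

The two exponents in (3) for $\alpha<d/2$ are familiar outside WDRO. The rate $n^{-\alpha/d}$ arises for minimum contrast estimators over large classes [12] and for learning under misspecification [13]. Formula (3) shows how the radius moves a well-specified problem from the classical rate to this slower one.

We borrow several techniques. Our estimator adds a linear correction at a pilot estimate, as is done in distributed inference [14, 15]. We localize by convexity as in [16] and use relative deviation bounds as in [17]. The lower bounds use hypercube priors in the manner of Assouad [18].

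**Notation.** We write $\|\cdot\|$ for the maximum norm on vectors, $\mathbf 1=(1,\dots,1)$, and $\|\cdot\|_2$ for the $L^2(P)$ norm. The empirical measure is $P_n$, and $Qm=\int m\,dQ$. For $z=(x,y)$, put $\ell_f(z)=\ell(y-f(x))$. Set
$$h_n=n^{-1/(2\alpha+d)},\qquad \nu_n=h_n^\alpha .$$
Constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ depend only on $d,\alpha,k$ and the constants in the assumptions. They never depend on $n$ or $\delta$.

Section 2 gives the setting and the properties of the local worst-case risk. Section 3 defines the estimator, and Section 4 states the main results. Sections 5 and 6 contain applications and open questions. Proofs are in the appendices.

## 2. Wasserstein distributionally robust nonparametric regression

The distance $W_k$ is defined on $\mathcal Z=\mathcal X\times\mathbb R$ with the maximum norm. Let $j_0=\lceil\alpha\rceil-1$. The class $\mathcal H=\mathcal H^\alpha$ consists of the functions on $\mathbb R^d$ whose partial derivatives of order at most $j_0$ are bounded by $1$, and whose derivatives of order $j_0$ are $(\alpha-j_0)$-Hölder with constant $1$.

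Restricted to $\mathcal X$, this class is convex and compact in the supremum norm, and its members are $d$-Lipschitz. Its covering numbers satisfy [19, Theorem 2.7.1]
$$\log\mathcal N(u,\mathcal H,\|\cdot\|_\infty)\lesssim u^{-d/\alpha}. \tag{4}$$

For continuous $f$ and $\gamma\ge0$, define
$$\varphi_{f,\gamma}(z)=\sup_{z'\in\mathcal Z}\{\ell_f(z')-\gamma\|z'-z\|^k\},\qquad \psi_{f,\gamma}=\varphi_{f,\gamma}-\ell_f\ge0 .$$
If $\ell_f$ is continuous and $Q$-integrable and $\delta>0$, strong duality [20, Theorem 1] gives
$$\mathcal R_{Q,k}(f;\delta)=\inf_{\gamma\ge0}\{\gamma\delta^k+Q\varphi_{f,\gamma}\}. \tag{5}$$

Fix positive constants $L,\kappa,T$ and $p<1$.

**Assumption 1.** The loss $\ell\ge0$ is convex and differentiable, $|\ell'|\le L$, and $\ell'$ is $L$-Lipschitz. Moreover, $\ell$ is $\kappa$-strongly convex on $[-T-3,T+3]$.

**Assumption 2.** The law $P$ belongs to the class $\mathcal P$ of laws satisfying (1) and the following conditions.

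- (i) $f_0\in\mathcal H$, $\mathbb E|\varepsilon|<\infty$ and $\mathbb E[\ell'(\varepsilon)\mid X]=0$.
- (ii) $X$ has a density on $\mathcal X$ with values in $[p,1/p]$.
- (iii) $P(|\varepsilon|\le T\mid X)\ge p$ almost surely, and $\mathbb E|\ell'(\varepsilon)|\ge p$.

Neither the design density nor the conditional law of the noise needs to be smooth in $x$. Expanding $\ell$ around $\varepsilon$ shows that
$$P(\ell_f-\ell_{f_0})\asymp\|f-f_0\|_2^2\qquad(f\in\mathcal H). \tag{6}$$

For the rest of this section, let $1<k<\infty$ and $0<\delta\le1$, and let both assumptions hold. We rescale the multiplier as $\gamma=\lambda\delta^{1-k}$ and write $\varphi_\theta,\psi_\theta$ for $\theta=(f,\lambda)$. The first lemma shows that the worst-case distribution moves each point by $O(\delta)$.

**Lemma 2.1.** There are a fixed interval $\Lambda=[\lambda_-,\lambda_+]\subset(0,\infty)$, a constant $A\ge1$ and an event $\mathcal A_n$ of probability at least $1-Ce^{-cn}$ such that the following hold for all $f\in\mathcal H$.

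- (i) $P|\ell'(y-f(x))|\ge p/2$.
- (ii) $\mathcal R_{Q,k}(f;\delta)=\min_{\lambda\in\Lambda}\{\lambda\delta+Q\varphi_\theta\}$ for $Q=P$ and, on $\mathcal A_n$, for $Q=P_n$.
- (iii) For $\lambda\in\Lambda$, the supremum defining $\varphi_\theta(z)$ is attained. Every maximizer $z'$ satisfies $c\delta|\ell'(y-f(x))|^{k^\star}\le\|z'-z\|\le A\delta$.

Let $\Theta=\mathcal H\times\Lambda$ and $\Phi(\theta)=\lambda\delta+P\varphi_\theta$. The map $\theta\mapsto\varphi_\theta(z)$ is a supremum of convex functions, so $\Phi$ is convex. For differentiable $g$, put
$$D_g(x)=\delta\sup\{|g(x')|+\|\nabla g(x')\|_1:\ x'\in\mathcal X,\ \|x'-x\|\le2A\delta\}.$$

**Lemma 2.2.** Let $\theta_1,\theta_2\in\Theta$ and $g=f_1-f_2$. Then
$$|\psi_{\theta_1}(z)-\psi_{\theta_2}(z)|\lesssim\min\{D_g(x),\|g\|_\infty\}+\delta|\lambda_1-\lambda_2|. \tag{7}$$
For $\delta\le h\le1$ and $q\in\{2,\infty\}$,
$$\|D_g\|_q\lesssim(\delta/h)(\|g\|_q+h^\alpha). \tag{8}$$

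In particular $\Phi$ is continuous and has a minimizer $\theta^\star=(f^\star,\lambda^\star)$ on $\Theta$. The next lemma is the key step. It gives quadratic growth of $\Phi$ around $\theta^\star$, in both the function and the multiplier, outside a neighbourhood of size $\delta^\alpha$. The analysis in [1] localizes around $f_0$ instead, which costs a term of order $\delta$.

**Lemma 2.3.** If $\theta\in\Theta$ and $\Phi(\theta)-\Phi(\theta^\star)\le r^2$, then
$$\|f-f^\star\|_2+\delta|\lambda-\lambda^\star|\lesssim r+\delta^\alpha. \tag{9}$$
Moreover, $\|f^\star-f_0\|_2\lesssim\delta/h+h^\alpha$ for every $h\in[\delta,1]$.

## 3. Distributionally robust nonparametric estimator

We use two independent samples of size $n$. Splitting one sample in half changes only the constants. From the first sample we compute a pilot $\tilde f$, which minimizes the empirical mean of $\ell_f$ over a smallest $\nu_n$-net of $\mathcal H$ in the supremum norm. The net is taken inside $\mathcal H$.

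**Lemma 3.1.** Under Assumptions 1 and 2, $\mathbb E\|\tilde f-f_0\|_2^2\lesssim\nu_n^2$.

Let $P_n$ be the empirical measure of the second sample. Set $\chi=1$ if $\alpha<d/2$ and $\delta\le n^{-1/d}$, and $\chi=0$ otherwise. The estimator is any measurable solution of
$$\hat f\in\operatorname*{argmin}_{f\in\mathcal H}\Big\{\mathcal R_{P_n,k}(f;\delta)+\chi\,P_n\big[\ell'(y-\tilde f(x))\,f(x)\big]\Big\}. \tag{10}$$

When $\chi=0$, this is empirical WDRO over the Hölder ball. When $\chi=1$, the added term cancels the part of the empirical objective that is linear in the noise. Without the cancellation, our argument would give only $n^{-\alpha/d}$, however small $\delta$ is.

**Remark 3.2.** The estimator can be returned as a network. Take an architecture that approximates every member of $\mathcal H$ uniformly within $1/n$, and let $\mathcal F_n$ consist of its members within $1/n$ of $\mathcal H$. The local worst-case risk is $L$-Lipschitz in the supremum norm. Hence passing from $\hat f$ to its approximant in $\mathcal F_n$ increases $\mathcal E_{P,k}$ by at most $2L/n$.

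## 4. Main results

### 4.1 Minimax rates for the excess local worst-case risk

**Theorem 4.1 (Upper bound).** Let $1<k<\infty$ and $\alpha>1$, let Assumption 1 hold, and take $\mathcal F_n=\mathcal H$. For all $n\ge2$ and $0<\delta\le1$, the estimator (10) satisfies
$$\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_{P,k}(\hat f;\delta)\lesssim\begin{cases}\Psi(n,\delta),&\alpha\ne d/2,\\ \Psi(n,\delta)\log n,&\alpha=d/2.\end{cases}$$

For a class $\mathcal F_n$ of continuous functions on $\mathcal X$, define
$$\mathfrak M(n,\delta;\mathcal F_n)=\inf_{\hat f}\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_{P,k}(\hat f;\delta).$$
The infimum runs over all estimators based on $n$ observations with values in $\mathcal H\cup\mathcal F_n$.

**Theorem 4.2 (Lower bound).** Let $1<k<\infty$ and $\alpha>1$. Let $\ell$ be the Huber loss, so that $\ell'(u)=\max\{-\tau,\min\{u,\tau\}\}$, with $\tau\ge T+3$. There are constants $p_0,\delta_0,n_0>0$ such that the following hold for $p\le p_0$, $0<\delta\le\delta_0$, $n\ge n_0$ and every $\mathcal F_n$.

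- (i) If $\alpha\ge d/2$, then $\mathfrak M(n,\delta;\mathcal F_n)\gtrsim\Psi(n,\delta)$.
- (ii) If $\alpha<d/2$ and $\delta\le n^{(\alpha-2)/d}$, then $\mathfrak M(n,\delta;\mathcal H)\gtrsim\Psi(n,\delta)$ and
$$\mathfrak M(n,\delta;\mathcal F_n)\gtrsim n^{-\frac{2\alpha}{2\alpha+d}}+\frac{\min\{\delta n^{-(\alpha-1)/d},\,n^{-\alpha/d}\}}{\log^2n}.$$

The restriction on $\delta$ in (ii) is vacuous when $\alpha\ge2$. Together, the two theorems identify the radii at which robustness has no statistical cost.

- If $\alpha>d/2$, then $\mathfrak M(n,\delta;\mathcal H)$ has the classical order $n^{-2\alpha/(2\alpha+d)}$ exactly when $\delta=O(n^{-1/(2\alpha+d)})$.
- If $2\le\alpha<d/2$, this happens exactly when $\delta=O(n^{(\alpha-1)/d-2\alpha/(2\alpha+d)})$.

For example, take $d=3$ and $\alpha=k=m=2$. Corollary 4.4 of [1] obtains the rate $n^{-4/7}\log^2n$ for $\delta=o(n^{-5/7})$. Here the rate $n^{-4/7}$ holds up to $\delta\asymp n^{-1/7}$ and fails beyond.

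### 4.2 Improved bounds for the norm-constrained network estimator

The next result does not use Assumptions 1 and 2. Let $\ell\ge0$ have Lipschitz constant $L$, and let $\mathbb E|Y|<\infty$ and $f_0\in\mathcal H$. Suppose that for all $f\in\mathcal F_n$,
$$c\|f-f_0\|_2^2\le P(\ell_f-\ell_{f_0}),\qquad P\ell_f-\inf_{f'\in\mathcal H}P\ell_{f'}\le C\|f-f_0\|_2^2. \tag{11}$$
This is Assumption 1 of [1] with its two bias constants equal to zero.

We require the members of $\mathcal F_n$ to be continuous and bounded by some $M_n\ge1$. We also require two properties, for some $\nu,\nu'\le1$.

- (F1) $M_n\{\log\mathcal N(1/n,\mathcal F_n,\|\cdot\|_\infty)+\log n\}\le n\nu^2$.
- (F2) Each $f\in\mathcal H$ has an approximant $f_n\in\mathcal F_n$ with $\|f_n-f\|_\infty\le\nu$ and $\operatorname{Lip}(f_n-f)\le\nu'$.

The networks behind (2) have $M_n\asymp\log n$ and size $N\asymp n^{d/(d+2\beta)}$. By Theorem 3.3 of [1], their entropy at scale $1/n$ is $O(N\log n)$. By Theorem 3.4 of [1], their approximation errors are $O(N^{-\beta/d}\sqrt{\log N})$ for values and $O(N^{-(\beta-1)/d}\sqrt{\log N})$ for gradients. So for large $n$ they satisfy (F1) and (F2) with
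$$\nu\asymp n^{-\frac{\beta}{d+2\beta}}\log n,\qquad \nu'\asymp n^{-\frac{\beta-1}{d+2\beta}}\sqrt{\log n}.$$

**Theorem 4.3.** Under these conditions, let $\check f$ minimize $\mathcal R_{P_n,k}(\cdot;\delta)$ over $\mathcal F_n$, where $0<\delta\le1$.

- (i) For every $1\le k<\infty$, $\ \mathbb E\,\mathcal E_{P,k}(\check f;\delta)\lesssim\nu^2+\delta$.
- (ii) Suppose also that $\ell$ is convex and that $0\le P(\ell_f-\ell_{f_0})\le C\|f-f_0\|_\infty^2$ for all continuous $f$. Then
$$\mathbb E\,\mathcal E_{P,1}(\check f;\delta)\lesssim\nu^2+\sqrt\delta\,\nu+\min\{\nu,\delta\nu'\}.$$

Part (i) removes $K$ from (2) for the same estimator, and it needs no smoothness of the loss when $k>1$. Part (ii) gives consistency uniformly over $\delta\le1$.

## 5. Applications

**Robust regression.** The Huber loss with $\tau\ge T+3$ satisfies Assumption 1. Conditionally symmetric noise satisfies $\mathbb E[\ell'(\varepsilon)\mid X]=0$. Theorem 4.1 then needs only one moment of the noise.

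**Least squares regression.** Suppose that $|\varepsilon|\le T$, $\mathbb E[\varepsilon\mid X]=0$ and $k\ge2$. Suppose also that $P\in\mathcal P$ for the Huber loss with $\tau=T+3$. Then Theorem 4.1 holds for the loss $u^2/2$ when $\delta$ is below a constant.

To see this, take $\theta\in\Theta$. The two losses agree at all $z'$ with $\|z'-z\|\le1$. At distance $s>1$, both are at most $\tau^2s^2/2$, which is less than the transport cost $\lambda\delta^{1-k}s^k$ for small $\delta$. So both losses have the same $\varphi_\theta$. Since $u^2/2$ dominates the Huber loss, (5) and Lemma 2.1 show that the two local worst-case risks agree on $\mathcal H$ under $P$, and under $P_n$ on $\mathcal A_n$. The pilot and the correction also agree.

**Quantile regression.** The check loss is convex and Lipschitz. If $f_0$ is the conditional quantile and the conditional density of $Y$ is bounded, the extra condition in Theorem 4.3(ii) holds. Under (11), the $W_1$ network estimator therefore has excess risk $O(n^{-\beta/(d+2\beta)}\log n)$ at every fixed radius $\delta\le1$.

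## 6. Discussion

For $k>1$, the statistical cost of robustness is much smaller than $\delta$. The lower bounds exhibit two sources for it. When $\alpha<d/2$, the robust target depends on the design density at scale $n^{-1/d}$, where that density cannot be learned. When $\alpha>d/2$, the worst-case distribution can remove the curvature of the risk on cubes of side comparable to $\delta$.

Several questions remain open. We do not know the minimax rate for $k=1$, or for $\alpha<\min\{2,d/2\}$ at radii above $n^{-(2-\alpha)/d}$. A logarithmic gap remains at $\alpha=d/2$. The lower bound $\delta^{\alpha-d/2}n^{-1/2}$ uses the linear part of the Huber loss and covariate-dependent noise, so narrower models may admit a smaller term.

## Appendix A. Auxiliary lemmas

The first lemma is the bounded case of Theorem 6.8 in Massart [21].

**Lemma A.1.** Let $\mathcal M$ be a class of measurable functions, separable in the supremum norm, with $\|m\|_\infty\le B$ and $\|m\|_2\le s$ for all $m\in\mathcal M$. Let $H(u)$ be its $L^2(P)$ bracketing entropy. With probability at least $1-e^{-t}$,
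$$\sup_{m\in\mathcal M}(P_n-P)m\lesssim\int_0^s\min\Big\{1,\sqrt{\frac{H(u)}n}\Big\}\,du+\frac{(B+s)H(s)}n+s\sqrt{\frac tn}+\frac{Bt}n .$$

The second is Bernstein's inequality with a union bound.

**Lemma A.2.** Let $\mathcal M$ be a finite class bounded by $B$, and let $v=(\log(2|\mathcal M|)+t)/n$. With probability at least $1-e^{-t}$, every $m\in\mathcal M$ satisfies $|(P_n-P)m|\lesssim\sqrt{v\,Pm^2}+Bv$.

## Appendix B. Proof of lemmas

### Proof of Lemma 2.1

Given $X$, the positive and negative parts of $\ell'(\varepsilon)$ have the same mean. By monotonicity of $\ell'$, the quantity $|\ell'(Y-f(X))|$ dominates the positive part if $f(X)\le f_0(X)$, and the negative part otherwise. This proves (i).

Let $\mathcal A_n$ be the event that $P_n|\ell'(y-f(x))|\ge p/4$ for all $f\in\mathcal H$. Hoeffding's inequality on a $p/(8L)$-net of $\mathcal H$ gives the stated probability.

The function $\ell_f$ is $L_1$-Lipschitz with $L_1=L(d+1)$. For $a\ge0$ we have $\sup_{b\ge0}(ab-\lambda b^k)=c_ka^{k^\star}\lambda^{-1/(k-1)}$. Moving only $y$ and using convexity gives the first inequality below, and the Lipschitz bound gives the second:
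$$c_k|\ell'(y-f(x))|^{k^\star}\lambda^{-1/(k-1)}\le\psi_\theta(z)/\delta\le c_kL_1^{k^\star}\lambda^{-1/(k-1)}. \tag{12}$$
By Jensen's inequality, $\lambda+Q\psi_\theta/\delta\asymp\lambda+\lambda^{-1/(k-1)}$ for both choices of $Q$. The infimum in (5) is therefore attained in a fixed compact interval, which proves (ii).

A point $z'$ at distance $b\delta$ from $z$ does worse than $z$ itself unless $\lambda_-b^k\le L_1b$. This gives attainment and the upper bound in (iii). The lower bound follows from (12) and $\psi_\theta(z)\le L_1\|z'-z\|$. ∎

### Proof of Lemma 2.2

By Lemma 2.1(iii), both suprema may be restricted to $\|z'-z\|\le A\delta$. On this set the two transport costs differ by at most $A^k\delta|\lambda_1-\lambda_2|$.

The function $\ell_{f_1}-\ell_{f_2}$ is bounded by $L\|g\|_\infty$, and its gradient has $1$-norm at most $C(|g|+\|\nabla g\|_1)$. Its increment between $z$ and $z'$ is therefore at most $C\min\{D_g(x),\|g\|_\infty\}$. This proves (7).

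For (8), let $I_x=\{x'\in\mathcal X:\|x'-x\|\le2Ah\}$. This is a box with sides between $h$ and $4Ah$. The Taylor polynomial $\pi$ of $g$ at $x$, of degree $j_0$, satisfies $|g-\pi|+h\|\nabla(g-\pi)\|_1\lesssim h^\alpha$ on $I_x$. Equivalence of norms on polynomials of degree $j_0$, after rescaling $I_x$, gives
$$\frac h\delta D_g(x)\le\sup_{I_x}\big(|g|+h\|\nabla g\|_1\big)\lesssim\Big(h^{-d}\int_{I_x}g^2\Big)^{1/2}+h^\alpha .$$
The case $q=\infty$ follows at once. For $q=2$, square, integrate, and use Fubini's theorem with Assumption 2(ii). ∎

### Proof of Lemma 2.3

Since $\Theta$ is bounded, it suffices to prove (9) for $\delta$ below a small constant. In particular we assume $A\delta\le1$.

Label $\{\theta,\theta^\star\}=\{\theta_1,\theta_2\}$ so that $\Delta=\lambda_2-\lambda_1\ge0$. Let $\bar\theta=(\bar f,\bar\lambda)$ be their midpoint, and put
$$g=f_1-f_2,\qquad J=\varphi_{\theta_1}+\varphi_{\theta_2}-2\varphi_{\bar\theta},\qquad \rho=r+\delta^\alpha .$$
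Convexity gives $J\ge0$, and $\Phi(\bar\theta)\ge\Phi(\theta^\star)$ gives $PJ\le r^2$. Fix $z$ and let $z+v$, with $v=(v_x,v_y)$, attain $\varphi_{\bar\theta}(z)$. Write $x'=x+v_x$.

*The function.* Use $z+v$ as a candidate in both $\varphi_{\theta_1}(z)$ and $\varphi_{\theta_2}(z)$. The transport costs cancel in $J$. If $|y-f_0(x)|\le T$, all the residuals lie in $[-T-3,T+3]$, so $J(z)\ge\kappa g(x')^2/4$. Hence
$$|g(x)|\,1\{|y-f_0(x)|\le T\}\lesssim\sqrt{J(z)}+D_g(x).$$
Assumption 2(iii) and (8) now give
$$\|g\|_2\le Cr+C(\delta/h)(\|g\|_2+h^\alpha)$$
with $C\ge1$. The choice $h=2C\delta$ yields $\|g\|_2\lesssim\rho$. Then (8) with $h=\delta$ yields $\|D_g\|_2\lesssim\rho$.

*The multiplier.* Let $\Omega$ be the set of $z$ for which $x$ is at distance at least $2A\delta$ from the boundary of $\mathcal X$. For $z\in\Omega$ and $0\le\eta\le1/2$, use the candidate $z+(1+\eta)v$ for $\theta_1$ and the candidate $z+(1-\eta)v$ for $\theta_2$. Taylor's theorem gives
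$$|f_1(x'+\eta v_x)+f_2(x'-\eta v_x)-2\bar f(x')|\lesssim\eta D_g(x)+(\eta\delta)^{\min\{\alpha,2\}}\le\eta D_g(x)+\eta\delta^\alpha+\eta^2\delta .$$
Since $\ell$ is convex and Lipschitz, the two candidate losses sum to at least $2\ell_{\bar f}(z+v)$ minus a constant times this bound. For the transport costs,
$$\lambda_1(1+\eta)^k+\lambda_2(1-\eta)^k-2\bar\lambda\le-k\eta\Delta+C\eta^2 .$$
Together with Lemma 2.1(iii), this shows that on $\Omega$,
$$J(z)\ge c\,\delta\eta\Delta\,|\ell'(y-\bar f(x))|^{kk^\star}-C\eta\{D_g(x)+\delta^\alpha\}-C\delta\eta^2 .$$

We have $P(\Omega^c)\lesssim\delta$, so Lemma 2.1(i) gives $P[|\ell'(y-\bar f(x))|1_\Omega]\ge p/4$ for small $\delta$. Integrating over $\Omega$ and applying Jensen's inequality,
$$r^2\ge c\delta\eta\Delta-C\eta\rho-C\delta\eta^2 .$$
Take $\eta$ to be a small constant multiple of $\Delta$. Then $\delta\Delta^2\lesssim r^2+\Delta\rho$, and so $\delta\Delta\lesssim\rho$. This proves (9).

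*The distance to $f_0$.* Now let $g=f^\star-f_0$. From $\Phi(\theta^\star)\le\Phi(f_0,\lambda^\star)$ and (6)–(8),
$$\|g\|_2^2\lesssim\|D_g\|_2\lesssim(\delta/h)(\|g\|_2+h^\alpha).$$
Hence $\|g\|_2\lesssim\delta/h+h^\alpha$. ∎

### Proof of Lemma 3.1

By (6), the functions $m=\ell_f-\ell_{f_0}$ satisfy $Pm^2\lesssim Pm$. By (4), the net has log-cardinality $O(n\nu_n^2)$. Lemma A.2 shows that, with probability at least $1-e^{-t}$, every member of the net satisfies
$$|(P_n-P)m|\le\tfrac12Pm+C(\nu_n^2+t/n).$$
Comparing $\tilde f$ with the net point closest to $f_0$ gives $\|\tilde f-f_0\|_2^2\lesssim\nu_n^2+t/n$. Integrating over $t$ completes the proof. ∎

## Appendix C. Proof of theorems

### Proof of Theorem 4.1

Let $\bar\Psi$ denote the claimed bound. Condition on $\tilde f$, and put
$$e_n=\chi\|\tilde f-f_0\|_2,\qquad \underline h=n^{-1/d},\qquad \bar h=\max\{h_n,\delta\}.$$
If $\chi=1$, then $\delta\le\underline h\le h_n=\bar h$. Define
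$$m_\theta(z)=\psi_\theta(z)+\big\{\ell(y-f(x))+\chi\,\ell'(y-\tilde f(x))f(x)\big\}.$$
By Lemma 2.1, on $\mathcal A_n$ there is $\hat\lambda$ such that $\hat\theta=(\hat f,\hat\lambda)$ minimizes the convex function $\Phi_n(\theta)=\lambda\delta+P_nm_\theta$ over $\Theta$. Also $\mathcal E_{P,k}(\hat f;\delta)\le\Phi(\hat\theta)-\Phi(\theta^\star)$. Let
$$\Theta(r)=\{\theta\in\Theta:\Phi(\theta)-\Phi(\theta^\star)\le r^2\},\qquad \mathbb G(r)=\sup_{\theta\in\Theta(r)}(P_n-P)(m_{\theta^\star}-m_\theta).$$
Only $r\lesssim1$ matters, because $\Phi-\Phi(\theta^\star)$ is bounded. By Lemmas 2.2 and 2.3, the functions in this supremum are uniformly bounded and have $L^2$ norm $O(r+\delta^\alpha)$.

**Step 1: Brackets.** Let $\underline h\le h\le\bar h$. By (4), there are $\exp(Ch^{-d})$ points $\theta_j\in\Theta(r)$ such that each $\theta\in\Theta(r)$ satisfies $\|f-f_j\|_\infty\le h^\alpha$ and $|\lambda-\lambda_j|\le h^\alpha$ for some $j$. By (7), $|m_\theta-m_{\theta_j}|\lesssim h^\alpha$.

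When $\chi=1$ we can do better. The derivative of the term in braces with respect to $f(x)$ is at most $L|f(x)-\tilde f(x)|$ in absolute value. With (7) and (8), this gives
$$|m_\theta(z)-m_{\theta_j}(z)|\lesssim h^\alpha\{\delta/h+|f_j(x)-\tilde f(x)|+h^\alpha\}.$$
The two parts of Lemma 2.3 give $\|f_j-\tilde f\|_2\lesssim r+\nu_n+\delta/\underline h+e_n$. In either case, then, $\exp(Ch^{-d})$ brackets of $L^2$ size $C\omega h^\alpha$ suffice, where
$$\omega=\begin{cases}1,&\chi=0,\\ \min\{1,\ \delta n^{1/d}+r+e_n+\nu_n\},&\chi=1.\end{cases}$$

**Step 2: The empirical process.** Apply Lemma A.1 with $s=C(r+\bar h^\alpha)$. Below $C\omega\underline h^\alpha$, bound the integrand by $1$. Above $C\omega\bar h^\alpha$, bound the entropy by $C\bar h^{-d}$. With probability at least $1-e^{-t}$,
$$\mathbb G(r)\lesssim\omega I_n+(1+t)\Big\{\frac{r+\bar h^\alpha}{\sqrt{n\bar h^d}}+\frac1{n\bar h^d}\Big\},\qquad I_n=\int_0^{\bar h^\alpha}\min\{1,(nu^{d/\alpha})^{-1/2}\}\,du .$$
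Direct integration gives
$$I_n\lesssim\begin{cases}n^{-\alpha/d},&\alpha<d/2,\\ n^{-1/2}\log n,&\alpha=d/2,\\ \bar h^{\alpha-d/2}n^{-1/2},&\alpha>d/2.\end{cases}$$

We always have $(n\bar h^d)^{-1/2}\le\nu_n$. If $\chi=0$, then $\bar h^\alpha(n\bar h^d)^{-1/2}\le I_n\lesssim\bar\Psi$. If $\chi=1$, then $\bar h^\alpha(n\bar h^d)^{-1/2}=\nu_n^2$, and $n^{-\alpha/d}\le\nu_n$ gives
$$\omega I_n\lesssim\delta n^{-(\alpha-1)/d}+(r+e_n+\nu_n)\nu_n .$$
In both cases,
$$\mathbb G(r)\lesssim(1+t)\{\bar\Psi+(r+e_n)\nu_n\}. \tag{13}$$

**Step 3: Localization.** Suppose that $\mathcal A_n$ holds and $\Phi(\hat\theta)-\Phi(\theta^\star)>r^2$. Some $\theta$ on the segment from $\theta^\star$ to $\hat\theta$ has $\Phi(\theta)-\Phi(\theta^\star)=r^2$. Convexity gives $\Phi_n(\theta)\le\Phi_n(\theta^\star)$. Therefore
$$r^2\le\mathbb G(r)-\chi P[\ell'(y-\tilde f)(f-f^\star)]\le\mathbb G(r)+Ce_n(r+\nu_n).$$
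The second inequality uses $|\mathbb E[\ell'(Y-\tilde f(X))\mid X]|\le L|\tilde f-f_0|(X)$, the bound (9), and the fact that $\delta^\alpha\le\nu_n$ when $\chi=1$.

This contradicts (13) if $r^2=C(1+t)^2(\bar\Psi+e_n^2)$ with $C$ large. So the probability that $\mathcal A_n$ holds and the excess risk exceeds this value is at most $e^{-t}$. Off $\mathcal A_n$, the excess risk is at most $2L$. Integrating over $t$ and applying Lemma 3.1 completes the proof. ∎

### Proof of Theorem 4.2

We construct laws whose robust predictor and worst-case transport are known exactly, and then reweight them. Steps 1–3 set up the method. Steps 4–6 each produce one term of $\Psi$.

**Step 1: Reduction to a saddle point.** Suppose we have a law $\bar P$, a function $F\in\mathcal H$, a number $\gamma>0$ and a map $z\mapsto z^\dagger=(x^\dagger,y^\dagger)$. We call $z^\dagger$ the destination of $z$ and write $\varrho=y^\dagger-F(x^\dagger)$. Suppose that:

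- (S1) $z^\dagger$ attains $\varphi_{F,\gamma}(z)$;
- (S2) $\bar P\|z^\dagger-z\|^k=\delta^k$;
- (S3) $\bar P[\ell'(\varrho)g(x^\dagger)]=0$ for every bounded measurable $g$.

Let $\xi_1,\dots,\xi_N$ satisfy $|\xi_j|\le1$ and $\bar P\xi_j=0$. Suppose the sets $\{\xi_j\ne0\}$ are disjoint and $\|z^\dagger-z\|$ is constant on each of them. For $0<\zeta\le1/3$ and $\sigma\in[-1,1]^N$, put
$$dP_\sigma=\Big(1+\zeta\sum_j\sigma_j\xi_j\Big)d\bar P .$$
Every $P_\sigma$ satisfies (S2). Define
$$\Sigma_{f,\gamma'}(z)=\varphi_{f,\gamma'}(z)-\ell_f(z^\dagger)+\gamma'\|z^\dagger-z\|^k\ge0,$$
$$S_\sigma(f)=\inf_{\gamma'\ge0}P_\sigma\Sigma_{f,\gamma'},\qquad B_\sigma(f)=P_\sigma[\ell_F(z^\dagger)-\ell_f(z^\dagger)].$$
By (5), (S1) and (S2), the gain of $f$ over $F$ is
$$G_\sigma(f):=\mathcal R_{P_\sigma,k}(F;\delta)-\mathcal R_{P_\sigma,k}(f;\delta)=B_\sigma(f)-S_\sigma(f).$$
The term $B_\sigma$ is affine in $\sigma$. Since $\Sigma_{f,\gamma'}\ge0$, we also have $(1-\zeta)S_0\le S_\sigma\le(1+\zeta)S_0$. With $g=f-F$,
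$$\ell_F(z^\dagger)-\ell_f(z^\dagger)=\ell'(\varrho)g(x^\dagger)-\int_0^{g(x^\dagger)}\{\ell'(\varrho)-\ell'(\varrho-v)\}\,dv. \tag{14}$$
The integral lies in $[0,g(x^\dagger)^2/2]$. In particular, (S3) gives $B_0\le0$.

Draw $\sigma$ uniformly from $\{\pm1\}^N$, draw the data from $P_\sigma$, and let $\bar\sigma$ be the posterior mean. Put $U(\sigma)=\sup_{f\in\mathcal H\cup\mathcal F_n}G_\sigma(f)$. If every $P_\sigma$ lies in $\mathcal P$, the maximal risk of an estimator $\hat f$ is at least
$$\bar{\mathcal E}=\mathbb E[U(\sigma)-G_\sigma(\hat f)].$$
We use three facts.

**(a)** *We have $\bar{\mathcal E}\ge\mathbb EU(\sigma)-\mathbb EB_{\bar\sigma}(\hat f)$ and $\mathbb E|\bar\sigma_j|\lesssim\zeta(n\bar P\xi_j^2)^{1/2}$.*

The first claim follows from $S_\sigma\ge0$. For the second, condition further on the other signs and use Jensen's inequality. This bounds $\mathbb E|\bar\sigma_j|$ by the average total variation distance between the laws of the data for $\sigma_j=1$ and $\sigma_j=-1$. Their Kullback–Leibler divergence is at most $6n\zeta^2\bar P\xi_j^2$, and Pinsker's inequality applies.

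**(b)** *Let $O_j$ be disjoint subsets of $\mathcal X$ and let $u\in[0,1]$. Suppose that under the measure $|\xi_j|\,d\bar P$, the point $x^\dagger$ has density at most $C1_{O_j}$. Suppose that for each sign, under $1\{0<\pm\varrho\le\tau+u\}\,d\bar P$, it has density at least $c$ on $\bigcup_jO_j$. Then for small $\zeta$,*
$$\mathbb EB_{\bar\sigma}(\hat f)\lesssim\zeta(u+\zeta)\max_j\mathbb E|\bar\sigma_j|.$$

Let $u\le u'\le\tau$. If $\varrho$ and $g(x^\dagger)$ have the same sign and $|\varrho|\le\tau+u$, the integral in (14) is at least $u'(|g(x^\dagger)|-2u')_+$. By (S3),
$$B_{\bar\sigma}(f)\le\sum_j\int_{O_j}\big\{C\zeta|\bar\sigma_j|\,|g|-\tfrac23c\,u'(|g|-2u')_+\big\}\,dx .$$
With $u'=u+3C\zeta/(2c)$, the integrand is at most $2C\zeta u'|\bar\sigma_j|$. This proves (b).

**(c)** *Suppose $N\le n$ and $\bar P(\xi_j\ne0)\le1/n$ for all $j$. If $\zeta=c/\log n$ with $c$ small, then $\bar{\mathcal E}\ge\frac14\mathbb EU(\sigma)$.*

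Let $n_j$ count the observations in $\{\xi_j\ne0\}$. These counts are independent of $\sigma$, and $\Pr(n_j\ge i)\le1/i!$. So the event $\mathcal B=\{\max_jn_j\le C\log n\}$ has probability at least $1/2$. On $\mathcal B$, the likelihood ratio for each $\sigma_j$ lies in $[1/3,3]$, so $|\bar\sigma_j|\le1/2$.

On $\mathcal B$, draw signs $\sigma'_j$, independently given the data, with means $2\bar\sigma_j$. Given the counts, the $\bar\sigma_j$ are independent and centred. Hence $\sigma'$ is uniform given $\mathcal B$. Using $B_0\le0$ and $1-\zeta\ge(1+\zeta)/2$, we get on $\mathcal B$
$$\begin{aligned}\mathbb E[G_\sigma(\hat f)\mid\text{data}]&\le B_{\bar\sigma}(\hat f)-(1-\zeta)S_0(\hat f)\\&\le\tfrac12\{B_{2\bar\sigma}(\hat f)-(1+\zeta)S_0(\hat f)\}\\&\le\tfrac12\mathbb E[G_{\sigma'}(\hat f)\mid\text{data}]\le\tfrac12\mathbb E[U(\sigma')\mid\text{data}].\end{aligned}$$
Off $\mathcal B$ we use $U(\sigma)-G_\sigma(\hat f)\ge0$. Thus $\bar{\mathcal E}\ge\frac12\Pr(\mathcal B)\,\mathbb EU(\sigma)$, which proves (c).

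**Step 2: A background law.** Put $T_0=\min\{T,1\}/4$. Fix an integer $M\ge4$ so large that $a_1=\tau M^{1-k}$ satisfies $3^{k-1}a_1\le T_0$.

Let $b\in(0,1]$ be a scale with $\delta\le c_*b$, where $c_*$ is a small constant. Let $\phi$ be smooth, nondecreasing, and constant on each side of $[1/4,3/4]$, with $|\phi^{(j)}|\le C_jb^{\alpha-j}$ for $j\ge1$. Put
$$F(x)=\sum_{i=1}^d\phi(x_i),\qquad w(x)=1+\sum_{i=1}^d\phi'(x_i).$$
We take $\phi$ small enough that $F\in\frac14\mathcal H$ and $w\le2$. Given $a\in[a_1b,2a_1b]$ and $\gamma\asymp\delta^{1-k}$, define $t\lesssim\delta$ by $k\gamma t^{k-1}=a$.

Let $V(x)=(V_0(x_1),\dots,V_0(x_d))$, where $V_0:\mathbb R\to[0,1]$ is smooth, equals $1$ on $[1/5,4/5]$ and vanishes outside $[1/10,9/10]$. For $x'$ uniform on $\mathcal X$ and an independent fair sign, set
$$z^\dagger=\Big(x',\,F(x')\pm\frac a{w(x')}\Big),\qquad z=\big(x'\pm tV(x'),\ y^\dagger\mp t\big).$$
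Let $\mu_0$ be the law of $z$. It satisfies (S3) by symmetry, and $\|z^\dagger-z\|=t$.

We check that the conditional mean $f_0$ of $\mu_0$ is smooth. For small $t$, the maps $x'\mapsto x'\pm tV(x')$ are diffeomorphisms of $\mathbb R^d$ that preserve $\mathcal X$. Let $x_\pm$ be their inverses and $J_\pm$ the Jacobians of these inverses. The functions $x_\pm-x$ and $J_\pm-1$ are $O(t)$, as are their derivatives of each fixed order.

The design density is $(J_++J_-)/2$. Given $x$, the response takes two values,
$$F(x)\pm\{a/w(x)-t\}+e_\pm(x),\qquad e_\pm=F(x_\pm)-F(x)\pm a\{1/w(x_\pm)-1/w(x)\},$$
with probabilities proportional to $J_\pm$. Thus
$$f_0-F=\frac{(J_+-J_-)(a/w-t)+J_+e_++J_-e_-}{J_++J_-}.$$

Derivatives of $1/w$ of order $j\ge1$ are $O(b^{\alpha-1-j})$. By the integral form of the mean value theorem, derivatives of $e_\pm$ of order $j\ge0$ are $O(tb^{\alpha-1-j})$. So those of $f_0-F$ are $O\{(t/b)(b+b^{\alpha-j})\}$. Interpolating between orders $j_0$ and $j_0+1$ shows that $f_0-F$ has Hölder norm $O(t/b)$.

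For small $c_*$, therefore, $f_0\in\frac12\mathcal H$, the design density lies in $[1/2,2]$, and $|\varepsilon|\le T$. The last property gives $\mathbb E[\ell'(\varepsilon)\mid X]=\mathbb E[\varepsilon\mid X]=0$.

**Step 3: Optimality of the destinations.** Call $z$ *regular* if, for some sign and some length $s_0\lesssim\delta$,
$$y^\dagger=y\pm s_0,\qquad \|z^\dagger-z\|=s_0,\qquad F(x^\dagger)=F(x\mp s_0\mathbf 1),$$
$$\pm\ell'(\varrho)\,w(x\mp s_0\mathbf 1)=k\gamma s_0^{k-1}\ge a,$$
and either $|\varrho|\lesssim b$ (first kind) or $F$ is constant within distance $b$ of $x$ (second kind).

The points of $\mu_0$ are regular of the first kind with $s_0=t$. Indeed, $x^\dagger$ and $x\mp t\mathbf 1$ differ only in coordinates where both lie on the same side of $[1/4,3/4]$.

Call $g$ *admissible* if it has the following properties:

- $F+g$ belongs to $\mathcal H$ and is nondecreasing in each coordinate;
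- $\|g\|_\infty\le a/8$, and $g(x^\dagger)=g(x\mp s_0\mathbf 1)$ at each regular point in use;
- at points of the second kind, $g$ is constant within distance $b$ of $x$.

Consider a regular point with sign $+$; the other sign is symmetric. Put
$$\varrho_s=y+s-F(x-s\mathbf 1),\qquad \Delta(s)=\ell(\varrho_s-g(x-s\mathbf 1))-\ell(\varrho_s).$$
We claim that for admissible $g$,
$$\Sigma_{F+g,\gamma}(z)\le\sup_{0\le s\le C\delta}\Big\{\Delta(s)-\Delta(s_0)-\frac{cb}\delta(s-s_0)^2\Big\}. \tag{15}$$

Since $\gamma\asymp\delta^{1-k}$, only points $z'$ with $s=\|z'-z\|\le C\delta$ matter in $\varphi_{F+g,\gamma}(z)$. At such points the residual $y'-(F+g)(x')$ is positive, because $\varrho\ge a/2$ and $c_*$ is small. By monotonicity, this residual is at most $\varrho_s-g(x-s\mathbf 1)$. Hence
$$\varphi_{F+g,\gamma}(z)\le\sup_{0\le s\le C\delta}\{\Delta(s)+\Pi(s)\},\qquad \Pi(s)=\ell(\varrho_s)-\gamma s^k .$$
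The derivative $\Pi'(s)=\ell'(\varrho_s)w(x-s\mathbf 1)-k\gamma s^{k-1}$ vanishes at $s_0$. For either kind of point, its first term has Lipschitz constant $O(1+b\cdot b^{\alpha-2})=O(1)$. Its second term satisfies
$$k\gamma|s^{k-1}-s_0^{k-1}|\gtrsim a\min\{1,|s-s_0|/s_0\}\gtrsim(b/\delta)|s-s_0|.$$
For small $c_*$ the second term dominates, so $\Pi(s)\le\Pi(s_0)-c(b/\delta)(s-s_0)^2$. This proves (15).

Taking $g=0$ gives (S1). Differentiating $\Delta$ gives $|\Delta'|\lesssim\|g\|_\infty+b\|\nabla g\|_\infty$, so (15) also yields
$$S_\sigma(F+g)\lesssim(\delta/b)\big(\|g\|_\infty+b\|\nabla g\|_\infty\big)^2. \tag{16}$$

Below, $\vartheta:\mathbb R\to[0,1]$ is smooth, even and nonincreasing on $[0,\infty)$. It equals $1$ on $[-2,2]$ and $0$ outside $[-3,3]$. For a vector $x$ we write $\vartheta(x)=\prod_i\vartheta(x_i)$.

**Step 4: The term $n^{-2\alpha/(2\alpha+d)}$, for $\delta\le c_*h_n$.** Take $b=h_n$ and $a=a_1b$. Let $\{v_l\}$ be a maximal grid of spacing $8b$ in $[0.4,0.6]$. For a small constant $c_0$, define a smooth staircase by
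$$\phi(0)=0,\qquad \phi'(v)=c_0b^{\alpha-1}\sum_l|\vartheta'((v-v_l)/b)|.$$
Let $x^{(1)},\dots,x^{(N)}$ be the points of the product grid. Then $F$ is constant within distance $2b$ of each $x^{(j)}$. Put $O_j=x^{(j)}+[-b,b]^d$. On $O_j$, the law $\mu_0$ has design density $1$ and conditional mean $F$.

Define $t_1$ by $k\gamma t_1^{k-1}=T_0$. Let $\mu_1$ have design density $1$ on $\bigcup_jO_j$, with
$$y=F(x)\pm(T_0-t_1),\qquad z^\dagger=(x,y\pm t_1)$$
for a fair sign. These points are regular of the second kind, and $\mu_1$ satisfies (S3).

Let $\bar P$ be $\mu_0+\mu_1$, normalized. Since $\mu_1$ has mass of order $1$, the cost $\bar P\|z^\dagger-z\|^k$ is $\gamma^{-k^\star}$ times a factor of order $1$ that does not depend on $\gamma$. So (S2) holds for some $\gamma\asymp\delta^{1-k}$.

Put $\xi_j=\pm\vartheta(3(x-x^{(j)})/b)$ on the points of $\mu_1$, according to their sign, and $\xi_j=0$ elsewhere. Take $\zeta=c_1b^\alpha$ with $c_1$ small. The conditional mean under $P_\sigma$ is
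$$f_0+\tfrac12(T_0-t_1)\,\zeta\sum_j\sigma_j\vartheta(3(x-x^{(j)})/b)\in\mathcal H.$$
The noise is bounded by $T$ and has mean absolute value of order $1$. So $P_\sigma\in\mathcal P$ for small $p$.

For small $\eta\le c_0$, the function $g_\sigma=\eta b^\alpha\sum_j\sigma_j\vartheta((x-x^{(j)})/b)$ is admissible, because $|\partial_ig_\sigma(x)|\le\phi'(x_i)$. By (S3), (14) and (16),
$$G_\sigma(F+g_\sigma)\ge c\zeta\eta b^\alpha-C\eta^2b^{2\alpha}.$$
Taking $\eta$ to be a small multiple of $c_1$ gives $U(\sigma)\ge c\zeta^2$, with $c$ independent of $c_1$. Facts (a) and (b), with $u=0$, give $\mathbb EB_{\bar\sigma}(\hat f)\lesssim\zeta^3\sqrt{nb^d}=c_1\zeta^2$. For small $c_1$, we conclude that $\bar{\mathcal E}\gtrsim\nu_n^2$.

**Step 5: The second term, for $\alpha<d/2$.** In this step and the next, $b=1$ and $\phi$ is a fixed function with constant slope $c_0>0$ on $[1/3,2/3]$. Put $w_0=1+dc_0$ and $a=a_1w_0$. On $\mathcal C=[0.35,0.65]^d$, the law $\mu_0$ has design density $1$, and
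$$y=F(x)\pm(a_1-w_0t),\qquad x^\dagger=x\mp t\mathbf 1,\qquad \varrho=\pm a_1 .$$

Assume that the second term of $\Psi$ exceeds the first. Take $\bar P=\mu_0$ with $t=\delta$. For $0<c_1\le1$, put
$$h=c_1n^{-1/d},\qquad \Upsilon=h^\alpha\min\{1,\delta/h\}.$$
Our assumption implies $h^{2\alpha}\le\Upsilon$. The condition $\delta\le\min\{1,n^{(\alpha-2)/d}\}$ implies $\delta h^{2\alpha-2}\le\Upsilon/c_1$.

Let $Q_0=[0.1,0.2]^d$ and $Q_1=[0.6,0.7]^d$. Fix a function $\Xi$ supported on $Q_0\cup Q_1$, with $|\Xi|\le1$, that is a negative constant on $Q_1$ and is orthogonal to all polynomials of degree at most $j_0$. One obtains it by choosing a suitable polynomial on $Q_0$ and rescaling.

Take $N\asymp h^{-d}$ disjoint cubes $x^{(j)}+[0,h)^d$ in $[0.4,0.6]^d$, and put $\xi_j=\Xi((x-x^{(j)})/h)$. This changes only the design density, so $P_\sigma\in\mathcal P$. By (S3),
$$P_\sigma[\ell'(\varrho)g(x^\dagger)]=\frac{a_1\zeta}2\sum_j\sigma_j\int\xi_j(x)\{g(x-\delta\mathbf 1)-g(x+\delta\mathbf 1)\}\,dx. \tag{17}$$

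Let $\vartheta_0\ge0$ be smooth and supported in $[1/2,1]$, with $\vartheta_0'>0$ on $(1/2,3/4)$. Extend it to vectors by taking products. For small $\eta$, the function
$$g_\sigma(x)=\eta h^\alpha\sum_j\sigma_j\vartheta_0\big((x-x^{(j)}-\delta\mathbf 1)/h\big)$$
is admissible. The difference $\vartheta_0(v-2(\delta/h)\mathbf 1)-\vartheta_0(v)$ vanishes on $Q_0$ and is at most $-c\min\{1,\delta/h\}$ on $Q_1$. Averaging (17) over $\sigma$ removes the cross terms. With (14) and (16), this gives
$$\mathbb EG_\sigma(F+g_\sigma)\ge c\zeta\eta\Upsilon-C\eta^2(h^{2\alpha}+\delta h^{2\alpha-2}).$$
Taking $\eta$ to be a small multiple of $c_1\zeta$ yields $\mathbb EU(\sigma)\ge c\,c_1\zeta^2\Upsilon$.

*General $\mathcal F_n$.* Take $c_1=1$ and $\zeta=c/\log n$. Fact (c) gives $\bar{\mathcal E}\gtrsim\Upsilon/\log^2n$.

*The case $\mathcal F_n=\mathcal H$.* Take $\zeta=1/3$, and let $g=f-F$ with $f\in\mathcal H$. The function in braces in (17) has $\alpha$-Hölder norm $O(1)$ and $(\alpha-1)$-Hölder norm $O(\delta)$. On each cube it is therefore within $C\Upsilon$ of a polynomial of degree at most $j_0$. By (14), (17) and (a),
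$$\mathbb EB_{\bar\sigma}(\hat f)\lesssim\Upsilon\max_j\mathbb E|\bar\sigma_j|\lesssim c_1^{d/2}\Upsilon .$$
Since $d>2\alpha>2$, a small $c_1$ gives $\bar{\mathcal E}\gtrsim\Upsilon$.

This step and Step 4 together prove (ii). Indeed, Step 4 applies unless $\delta>c_*h_n$. In that case the second term of $\Psi$ is of order $n^{-\alpha/d}$, which exceeds $\nu_n^2\log^2n$ for large $n$.

**Step 6: The second term, for $\alpha\ge d/2$ and $\delta\ge c_*h_n$.** We modify $\mu_0$ so that certain small cubes receive only residuals in the linear part of the loss.

Put $a_3=3^{k-1}a_1$ and $a_M=\tau+u$, where $u=\eta t^\alpha$ and $\eta$ is a small constant. For $m\in\{1,3,M\}$, a *pair of type $m$* at $x\in\mathcal C$ puts equal mass on the two points
$$z=\big(x,\,F(x)\pm(a_m-w_0mt)\big),\qquad\text{with}\quad z^\dagger=(x\mp mt\mathbf 1,\ y\pm mt).$$
Here $\varrho=\pm a_m$ and $\ell'(a_m)=m^{k-1}a_1$. So these points are regular of the first kind with $s_0=mt$. On $\mathcal C$, the law $\mu_0$ consists of pairs of type $1$.

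For integers $i<i'$ with $m=i'-i\in\{1,3,M\}$, let $\pi_q(i,i')$ be the pair of type $m$ at $q+(i+i')t\mathbf 1$ with total mass $m^{1-k}$. Then
$$\int\ell'(\varrho)g(x^\dagger)\,d\pi_q(i,i')=\frac{a_1}2\{g(q+2it\mathbf 1)-g(q+2i't\mathbf 1)\}. \tag{18}$$
By telescoping, adding the signed measure
$$\varpi_q(i,i')=\pi_q(i,i')-\sum_{l=i}^{i'-1}\pi_q(l,l+1)$$
preserves (S3).

Choose $N\asymp t^{-d}$ points $x^{(j)}\in[0.4,0.6]^d$ at mutual distance at least $10Mt$. Put $\rho=(c_2/N)^{1/d}\asymp t$, where the constant $c_2$ is so small that $8\rho<t$. Let $I_j=x^{(j)}+[-4\rho,4\rho]^d$ and $I_j^\circ=x^{(j)}+[-\rho,\rho]^d$. Define
$$\begin{aligned}\mu=\mu_0&+\frac12\sum_j\int_{I_j\setminus I_j^\circ}\{\varpi_q(-2,1)+\varpi_q(-1,2)\}\,dq\\&+\frac13\sum_j\int_{I_j^\circ}\{\varpi_q(-2,1)+\varpi_q(-1,2)+\varpi_q(-M,0)+\varpi_q(0,M)\}\,dq .\end{aligned}$$

The cubes $I_j+(2l+1)t\mathbf 1$, for $-M\le l<M$, are disjoint, and $\mu_0$ equals $\int_{I_j}\pi_q(l,l+1)\,dq$ on each. In $\mu$, the pairs $\pi_q(-1,0)$ and $\pi_q(0,1)$ are removed completely. Pairs of type $3$ take their place at the same covariates. Every other pair of type $1$ keeps at least a third of its mass. This has three consequences.

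- $\mu$ is a positive measure whose design density is bounded above and below.
- At each $x$, a fixed fraction of the mass has $|\varepsilon|\le T$.
- The only destinations in $I_j$ come from pairs of type $M$, and they lie in $I_j^\circ$.

Let $\bar P$ be $\mu$, normalized. Since $N\rho^d=c_2$, we have $\bar P\|z^\dagger-z\|^k=(C_0t)^k$ for a constant $C_0$ that does not depend on $t$. The choice $t=\delta/C_0$ gives (S2).

Let $\xi_j=1$ on the pairs $\pi_q(0,M)$ and $\xi_j=-1$ on the pairs $\pi_q(-M,0)$, for $q\in I_j^\circ$. Let $\xi_j=0$ elsewhere. All pairs remain symmetric about $F$ under $P_\sigma$. So $f_0$ is the same as for $\mu_0$, and $P_\sigma\in\mathcal P$ for small $p$.

For small $\eta$, the function $g_\sigma=u\sum_j\sigma_j\vartheta((x-x^{(j)})/\rho)$ is admissible. We claim that the right side of (15) is zero for it. The function $g_\sigma$ is constant within distance $\rho$ of each destination, so there are three cases.

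- If $|s-s_0|\le\rho$ and the constant is $0$, then $\Delta(s)=\Delta(s_0)=0$.
- If $|s-s_0|\le\rho$ and the constant is $\pm u$, then $|\varrho|=\tau+u$. Hence $\Delta'(s_0)=0$ and $\Delta(s)-\Delta(s_0)\lesssim(s-s_0)^2$, which is dominated by $c(s-s_0)^2/\delta$ for small $\delta_0$.
- If $|s-s_0|>\rho$, then $\Delta(s)-\Delta(s_0)\le2\tau u\le c\rho^2/\delta$ for small $\eta$.

Thus $S_\sigma(F+g_\sigma)=0$. The integral in (14) also vanishes, since the affected residuals stay in the linear part of the loss. By (S3) and (18),
$$U(\sigma)\ge P_\sigma[\ell'(\varrho)g_\sigma(x^\dagger)]\ge c\zeta u .$$

Take $\zeta=c_1(nt^d)^{-1/2}$. Since $\delta\ge c_*h_n$, we have $\zeta\le u$ for small $c_1$. Fact (b) applies with $O_j=I_j^\circ+\{0,\pm2Mt\mathbf 1\}$. The pairs $\pi_q(-M-1,-M)$, $\pi_q(-M,0)$, $\pi_q(0,M)$ and $\pi_q(M,M+1)$ supply destinations of both signs on these sets. With (a), this gives $\mathbb EB_{\bar\sigma}(\hat f)\lesssim c_1\zeta u$. For small $c_1$,
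$$\bar{\mathcal E}\gtrsim\zeta u\asymp\delta^{\alpha-d/2}n^{-1/2}.$$
This is of order $\Psi$ when $\delta\ge c_*h_n$. Step 4 gives the order $\Psi$ when $\delta\le c_*h_n$. Part (i) follows. ∎

### Proof of Theorem 4.3

Write $\mathcal R(f)=\mathcal R_{P,k}(f;\delta)$. Since $W_1\le W_k$,
$$P\ell_f\le\mathcal R(f)\le P\ell_f+L\delta(1+\operatorname{Lip}f). \tag{19}$$
Applying this and (11) to the approximant of $f_0$ gives
$$\inf_{\mathcal F_n}\mathcal R-\inf_{f\in\mathcal H}P\ell_f\lesssim\nu^2+\delta. \tag{20}$$

**Step 1: Discretization.** For $f\in\mathcal F_n$ and $\gamma\ge L$,
$$0\le\psi_{f,\gamma}\le\sup_{s\ge0}\{2LM_n+Ls-\gamma s^k\}\le3LM_n .$$
The function $\varphi_{f,\gamma}$ is nonincreasing in $\gamma$. Restricting (5) to $\gamma\ge L$ therefore raises its value by at most $\iota=L\delta^k$. In case (ii) we may take $\iota=0$, because $\varphi_{f,\gamma}=\infty$ for $\gamma<L$. Rounding $\gamma$ up to the grid
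$$\Gamma=\{L+i/(n\delta^k):\ i=0,1,\dots,\lceil3LM_nn\rceil\}$$
costs a further $1/n$. Larger multipliers do no better than $\gamma=L$.

**Step 2: Estimation error.** Let $\theta=(f,\gamma)$ range over the product of a smallest $2/n$-net inside $\mathcal F_n$ with $\Gamma$. Put
$$m_\theta=\varphi_{f,\gamma}-\ell_{f_0},\qquad D(\theta)=\gamma\delta^k+Pm_\theta,\qquad D_n(\theta)=\gamma\delta^k+P_nm_\theta .$$
We have $|m_\theta|\lesssim M_n$. Because $\psi_{f,\gamma}\ge0$, condition (11) gives
$$Pm_\theta^2\lesssim\|f-f_0\|_2^2+M_nP\psi_{f,\gamma}\lesssim M_nD(\theta).$$
This bound does not involve the Lipschitz constant of $f$, which is why $K$ disappears. Put $v=(1+t)\nu^2$. By Lemma A.2 and (F1), with probability at least $1-e^{-t}$,
$$|D_n(\theta)-D(\theta)|\lesssim\sqrt{vD(\theta)}+v\qquad\text{for all }\theta. \tag{21}$$

Let $\theta^\circ$ minimize $D$. Then $D(\theta^\circ)\lesssim\nu^2+\delta$ by (20). Let $\check\theta$ consist of the net point nearest to $\check f$ and its empirically best multiplier in $\Gamma$. By Step 1, $D_n(\check\theta)\le D_n(\theta^\circ)+\iota+C/n$.

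One application of (21) gives $D(\check\theta)\lesssim v+\delta$. A second gives $D(\check\theta)-D(\theta^\circ)\lesssim v+\sqrt{v\delta}+\iota$. Undoing the discretization and integrating over $t$,
$$\mathbb E\,\mathcal R(\check f)-\inf_{\mathcal F_n}\mathcal R\lesssim\nu^2+\sqrt\delta\,\nu+\iota. \tag{22}$$
Together with (19) and (20), this proves (i).

**Step 3: Approximation error in case (ii).** Let $f^\star$ minimize $\mathcal R$ over $\mathcal H$, and let $0<s\le1$. By (F2), $\mathcal F_n$ contains a function
$$f_n=(1-s)f^\star+s(f_0+g/s),\qquad \|g\|_\infty\le\nu,\quad \operatorname{Lip}(g)\le\nu'.$$
Convexity of $\mathcal R$, the bound (19) and $\mathcal R(f^\star)\ge P\ell_{f_0}$ give
$$\mathcal R(f_n)-\mathcal R(f^\star)\le s\{\mathcal R(f_0+g/s)-P\ell_{f_0}\}\lesssim\nu^2/s+s\delta+\delta\nu'.$$
The choice $s=\min\{1,\nu/\sqrt\delta\}$ makes this $O(\nu^2+\sqrt\delta\,\nu+\delta\nu')$. Approximating $f^\star$ directly gives the alternative bound $L\nu$. Adding the smaller of the two bounds to (22) proves (ii). ∎
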